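# KL-learning: Global convergence is PSPACE-hard to decide

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-learning is the stochastic approximation algorithm of Bierkens and Kappen for ergodic Kullback-Leibler control problems. We prove that it is PSPACE-hard to decide whether its limiting ODE is globally asymptotically stable. This holds for problems on $n$ states with transition costs of size $O(\log n)$, in which the states are sampled independently and almost uniformly and the solution is locally stable. Under exactly uniform sampling the ODE always converges. We also construct globally convergent problems that the power method solves in polynomial time, while KL-learning, started from the uniform vector with any constant gain, needs $2^{n^{\Omega(1)}}$ iterations to settle within a certain inverse polynomial distance of the solution.

## 1. Introduction

A learning agent that observes one transition at a time will update its estimates more often in some states than in others. We would like to know when this imbalance is harmless.

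We study this question for *KL-learning*, introduced by Bierkens and Kappen [5] for the Kullback-Leibler control problems of Todorov [14]. The algorithm estimates the Perron vector of a nonnegative matrix $H$, one component at a time. In [5] the solution is shown to be locally stable for the limiting ODE if all states are visited equally often, if the column sums of $H$ are equal, or if there are two states. The authors conjecture local stability in general and ask for a global Lyapunov function. In an experiment they find a speed similar to that of the power method.

We show how little room there is to extend these results. Given a Boolean circuit, we construct a control problem of polynomial size on which KL-learning iterates the circuit. The ODE converges from every initial vector exactly when the iteration terminates from every initial word. The problem has transition dependent costs and a locally stable solution, and it satisfies the first two conditions above up to a factor $1+n^{-\Omega(1)}$. Hence global convergence is PSPACE-hard to decide, and no family of short, efficiently verifiable Lyapunov functions covers all convergent problems unless NP = PSPACE. When the ODE does converge, it may need time $2^{n^{\Omega(1)}}$. The stochastic algorithm inherits this behaviour for polynomially small nonincreasing gains.

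The closest earlier work concerns local stability. Bierkens and Ran [6] and Anehila and Ran [3] found unstable rank one perturbations of singular M-matrices. Antrobius and Zhang [4], studying differential TD-learning, found unstable matrices $D(P-I-\eta\mathbf 1\mathbf 1^T)$ with $P$ stochastic. Their example on $m+2$ states, taken with $m\ge33$ and $\eta=1/(m+2)$, refutes the conjecture of [5]. Such instability can be detected by an eigenvalue computation, whereas all our problems pass that test. Chen [9] obtained attracting cycles from nonuniform sampling in optimistic policy iteration.

Complex behaviour is also known for other dynamics. Replicator equations approximate arbitrary flows on bounded time intervals [2]. There are PSPACE-hardness results for online gradient descent [8] and for limit cycles of vector fields given by circuits [13]. Stability of cubic vector fields is NP-hard to decide [1]. The difficulty in our case is that the only nonlinearity is one scalar normalization, and that every initial vector has to be accounted for.

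Section 2 recalls the algorithm and Section 3 states the results. The control problem is constructed in Section 4. We study an averaged equation in Section 5 and return to KL-learning in Section 6. Section 7 contains a short discussion.

## 2. Kullback-Leibler control and KL-learning

A KL control problem on $\{1,\dots,n\}$ consists of ergodic transition probabilities $q_{ij}$ and real costs $c_{ij}$. A controller may change the transition probabilities at the price of their Kullback-Leibler divergence from $q$, whose weight we set to one. Minimizing the average cost amounts to solving
$$Hz^*=\lambda^*z^*,\qquad z^*>0,\qquad \|z^*\|_1=\lambda^*,\qquad\text{where } H_{ij}=q_{ij}e^{-c_{ij}};$$
see [5, Section 2]. As input to a decision problem, $q_{ij}$ and $e^{-c_{ij}}$ are given as rational numbers.

Let $(X_k)$ be a trajectory of $q$, let $\gamma_k\in(0,1]$ be deterministic gains, and put $\lambda_{\min}=\frac12\min e^{-c_{ij}}$. KL-learning starts at $z_0=\mathbf 1/n$. At step $k$, with $i=X_{k-1}$, $j=X_k$ and $\lambda_{k-1}=\|z_{k-1}\|_1$, it adds $\gamma_k\Delta_k$ to component $i$, where
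$$\Delta_k=\max\Big\{e^{-c_{ij}}\frac{z_{k-1}(j)}{\lambda_{k-1}}-z_{k-1}(i),\ \frac{\lambda_{\min}-\lambda_{k-1}}{\gamma_k}\Big\}.$$
This is [5, Algorithm 5] with the initial vector of [5, Algorithm 1]. We call the second entry of the maximum the *projection*.

Let $(q_i)$ be the invariant distribution and $D=\operatorname{diag}(q_i)$. The limiting ODE is
$$\dot z=f(z):=D\Big(\frac{Hz}{\lambda}-z\Big),\qquad\lambda=\mathbf 1^Tz. \tag{1}$$
We consider it on $\{z\ge0,\ z\ne0\}$, where $z^*$ is the only equilibrium. The Jacobian at $z^*$ is a positive multiple of
$$D(H-\lambda^*I-z^*\mathbf 1^T). \tag{2}$$
Two elementary observations will serve for comparison.

### 2.1. Observation

*Suppose $H>0$. If $D=I/n$, or if the column sums of $H$ are equal, then every solution of (1) converges to $z^*$.*

*Proof.* In the first case $n\dot\lambda=\mathbf 1^THz/\lambda-\lambda$, so $\lambda$ is bounded. Also $z(t)$ is proportional to $e^{sH}z(0)$, with $s=\int_0^t(n\lambda)^{-1}\to\infty$. Hence $z/\lambda\to z^*/\lambda^*$, and then $\lambda\to\lambda^*$.

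In the second case take Volterra's function $V=\sum_i(z_i-z_i^*\ln z_i)/q_i$ and put $g_i=z_i/z_i^*$. The $i$-th row sum and $i$-th column sum of $(H_{ij}z_j^*)$ both equal $\lambda^*z_i^*$. Using $t\ge1+\ln t$,
$$\dot V=2\lambda^*-\lambda-\frac1\lambda\sum_{i,j}H_{ij}z_j^*\frac{g_j}{g_i}\le-\frac{(\lambda-\lambda^*)^2}{\lambda}.$$
The inequality is strict unless $g$ is constant, so $V$ is a proper, strict Lyapunov function. ∎

### 2.2. Observation

*Suppose all $H_{ij}$ and $q_i$ lie in $[1/\Theta,\Theta]$. Then the power method finds the direction of $z^*$ to accuracy $\varepsilon$ in time polynomial in $n$, $\Theta$ and $\log(1/\varepsilon)$. So does the ODE $\dot z=D(H/\lambda^*-I)z$ of Z-learning. Both are started at $\mathbf 1/n$.*

*Proof.* We have $z_i^*\in[1/\Theta,\Theta]$, so the stochastic matrix $P_{ij}=H_{ij}z_j^*/(\lambda^*z_i^*)$ has entries at least $1/(n\Theta^4)$. In the variables $g_i=z_i/z_i^*$ the two methods are $g\mapsto Pg$, up to scaling, and $\dot g=D(P-I)g$. They contract $\max g-\min g$ by the factor $1-\Theta^{-4}$ and at rate $\Theta^{-5}$, respectively, and $\min g$ does not decrease. ∎

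## 3. Hardness and slow convergence

### 3.1. Hypothesis

A Boolean circuit computing a map $F:\{0,1\}^\ell\to\{0,1\}^\ell$ is given. We use the following terms.

- A word is *final* if its first bit is $0$.
- $F$ is *terminating* if every orbit of $F$ contains a final word.
- $J\le\infty$ is the least $j$ for which $F^j(1,\dots,1)$ is final.

### 3.2. Theorem (KL-learning iterates a circuit)

*There are an absolute constant $C$ and a polynomial time procedure which, under Hypothesis 3.1, produces a KL control problem with a distinguished state $*$ and the following properties. Its number of states $n$ may be required to exceed any fixed constant.*

*(a) The states are sampled independently, that is $q_{ij}=q_j$, and*
$$|nq_j-1|\le n^{-1/C},\qquad\Big|\sum_iH_{ij}-1\Big|\le n^{-1/C},\qquad|c_{ij}|\le3\ln n.$$

*(b) All eigenvalues of (2) have negative real part, and $z^*(*)\ge0.9$.*

*(c) If $F$ is terminating, then $z^*$ is globally asymptotically stable for (1), and $z_k\to z^*$ almost surely whenever $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.*

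*(d) The solution of (1) from $\mathbf 1/n$ satisfies $z(t)(*)\le0.1$ for all $t\le J$.*

*(e) Let the gains be nonincreasing, and let $k_1\le\infty$ satisfy $\sum_{k\le k_1}\gamma_k\le J$. Then*
$$\mathbb P\big(z_k(*)\le0.1\text{ for all }k\le k_1\big)\ge1-4n\sum_{k\le k_1}\exp(-n^{-C}/\gamma_k).$$

*Proof.* The procedure is described in Section 4, and (a) is part of Lemma 4.6. By the same lemma, Propositions 6.1, 6.2 and 6.3 give (b), the first claim of (c), and (d). The claims about the iterates are Proposition 6.4. ∎

### 3.3. Corollary (hardness)

*Among problems satisfying (a) and (b), it is PSPACE-hard to distinguish the following cases.*

*(i) The ODE (1) is globally asymptotically stable, and KL-learning converges to $z^*$ almost surely for all gains as in (c).*

*(ii) The solution of (1) from $\mathbf 1/n$ stays at $\ell^1$-distance at least $0.8$ from $z^*$ forever. With probability at least $1-2^{-n}$, so does KL-learning with gains $\gamma_k=1/(k+n^{C+1})$.*

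*In particular, global convergence has no certificates of polynomial size that can be checked in polynomial time, unless NP = PSPACE.*

*Proof.* Take a deterministic polynomial space machine that always halts, together with an input. Encode its configurations by $s$ bits. A word consists of a flag, a configuration and a counter modulo $2^{s+1}$.

The map $F$ increments the counter. If the counter becomes zero, $F$ restores the initial configuration. Otherwise it performs one step of the machine, leaving halted and malformed configurations unchanged. The new flag is $0$ exactly when the old configuration is accepting. By complementing coordinates we arrange that the word (flag $1$, initial configuration, counter $0$) is $(1,\dots,1)$.

Every orbit contains a reset followed by a complete run. So $F$ is terminating if the input is accepted, and $J=\infty$ otherwise. Apply Theorem 3.2. The failure probability in (e) is at most $4n^{C+1}e^{-n}\le2^{-n}$. ∎

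### 3.4. Corollary (slow convergence)

*There is a constant $C'$ such that, for infinitely many $n$, some problem on $n$ states satisfies (a), (b) and case (i) above, and has the following properties with $T=2^{n^{1/C'}}$.*

*(i) The solution of (1) from $\mathbf 1/n$ satisfies $\|z(t)-z^*\|_1\ge0.8$ for $t\le T$.*

*(ii) For nonincreasing gains with $\gamma_1\le n^{-C-1}$, with probability at least $1-2^{-n}$ we have $\|z_k-z^*\|_1\ge0.8$ for all $k\le T$.*

*(iii) For every constant gain $\gamma\in(0,1]$ and every $2\le k\le T$, the probability that both $z_{k-1}$ and $z_k$ lie within $n^{-C'}$ of $z^*$ is at most $1/20$.*

By Observation 2.2, the power method solves these problems in polynomial time.

*Proof.* Let $F$ subtract one modulo $2^\ell$, the first bit being the most significant. Then $F$ is terminating, $J=2^{\ell-1}$ and $n=\ell^{O(1)}$. Theorem 3.2 gives (i) and (ii), and hence (iii) for $\gamma\le n^{-C-1}$.

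Let $\gamma>n^{-C-1}$. With probability at least $0.98^2$, both $X_{k-1}$ and $X_k$ lie in the set of Lemma 4.6 (iii). If moreover $\|z_{k-1}-z^*\|_1\le n^{-C'}$, then
$$\Delta_k\ge0.005\min_iz_i^*-n^{O(1)-C'}.$$
Since $\min z_i^*\ge\min H_{ij}\ge n^{-5}$, the step $\gamma\Delta_k$ exceeds $2n^{-C'}$ if $C'$ is large. ∎

## 4. Construction of the control problem

### 4.1. Heuristic motivation

Think of $z$ as a distribution of mass, and let a pulse of mass travel quickly around a ring of states. Its weight varies along the ring, so the normalization $\lambda$ oscillates. States that are visited slightly more often respond slightly more strongly to $\lambda$. Mass that passes such states whenever $\lambda$ is low therefore gains a net growth rate. This resembles the storage effect in ecology [10].

Different frequencies do not interfere on average, so the single number $\lambda$ can carry many signals. Two frequencies will hold the pulse together. The others let small populations that travel with the pulse inhibit one another. A second, slow rotation activates these populations in turn, in the manner of the clocked simulations of Branicky [7].

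The true solution is concentrated on the state $*$. A coherent pulse outgrows $*$, but a dispersed or diluted pulse does not. We arrange that the pulse is diluted as soon as the computation reaches a final word or contains an ambiguous bit.

### 4.2. The program

We translate the circuit into a program with nonnegative variables $p_1,\dots,p_K$, of which $\ell$ are *registers*. Put
$$a_g=1-\sum_{j\ne g}W_{gj}p_j,$$
where each sum has at most two nonzero weights, all integers in $[0,20]$. A *round* executes $p_g\leftarrow(a_g)_+$ for $g=1,\dots,K-1$ and then evaluates $a_K$.

Call a value *low* if it is at most $1/20$, and *high* if it is at least $1/2$. These encode $0$ and $1$. Call it *sharp* if it is within $1/200$ of $0$ or $1$. Define $\mathrm{NOR}(p,p')=(1-4p-4p')_+$ and $\mathrm{NOT}(p)=(1-4p)_+$. The instructions are, in order:

1. For each register $p$, compute $p'=(1-20p)_+$, $p''=(1-p)_+$, $p'''=(1-2p'')_+$ and the *detector* $\mathrm{NOR}(p',p''')$.
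2. Compute NOT of the first register. Take the OR of this value and all detectors, by a binary tree with $\mathrm{OR}=\mathrm{NOT}\circ\mathrm{NOR}$. Let $p_{\rm ok}$ be NOT of the result.
3. Compute the negated output bits of $F$ from the registers, using NOR and NOT.
4. Set each register to NOT of the corresponding result of step 3.

Finally, $a_K=1-4p_{\rm ok}$. By inserting unused variables we may assume that $K$ exceeds any absolute constant.

Put $\iota=10^{-4}$. A round is *accurate* if, from its assignment to the end of the round, each $p_g$ with $g<K$ stays within $\iota$ of the assigned value $(a_g)_+$, and if each register, until its turn comes, stays within $\iota$ of its value at the start of the round.

### 4.3. Lemma (accurate rounds)

*Consider the registers at the start of an accurate round.*

*(i) If one of them is neither low nor high, or if the first is low, then $a_K\ge1/2$.*

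*(ii) If they encode a word, then at the end of the round they are sharp and encode its image under $F$.*

*(iii) If they are sharp and encode a word that is not final, then $a_K\le-1/2$.*

*Proof.* A NOR or NOT gate with an input at least $1/2-\iota$ returns at most $\iota$. If all its inputs are at most $1/20+\iota$, it returns a high value. If they are all at most $\iota$, it returns a value within $9\iota$ of $1$. This gives (ii).

If $1/20<p<1/2$, then $p'\le21\iota$ and $p'''\le5\iota$, so the detector is high. If $p$ is sharp, then $p'$ or $p'''$ is high, so the detector is low. One high input makes the OR tree high, whatever the other inputs are. This gives (i) and (iii). ∎

### 4.4. A quadratic system

Put $\kappa=1/(100K)$, and let the eleven numbers
$$1/\sigma,\quad\Lambda,\quad1/\nu_1,\quad1/\nu_0,\quad1/\rho,\quad1/\eta,\quad1/\delta,\quad\omega,\quad N,\quad R,\quad1/\epsilon \tag{3}$$
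be $K^{100},K^{100^2},\dots,K^{100^{11}}$, in this order. Each is much larger than any product of at most fifty factors taken from $K$ and its predecessors. All of them have logarithm $O(\log K)$. We use these two facts without comment. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $K\to\infty$.

Let $\mathbb T=(\mathbb R/\mathbb Z)^2$, with points $(\theta,\psi)$, and let
$$\mathcal S=\{*\}\cup\big(\{0,\dots,K\}\times\mathbb T\big).$$
We call $\{i\}\times\mathbb T$ *layer $i$*. Let $\mathcal S_N$ consist of $*$ and the grid points of mesh $1/N$ in each layer. Define a matrix $M$, acting on mass vectors over $\mathcal S_N$, as the sum of four mechanisms.

- In each layer, mass moves from $\theta$ to $\theta+1/N$ at rate $\omega N$, and from $\psi$ to $\psi+1/N$ at rate $N/K^3$.
- Mass at $(0,\theta,\psi)$ creates new mass at $(g,\theta,\psi)$ at rate $\kappa\sigma$, for each $g\ge1$.
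- All mass creates new mass at $*$ at rate $\rho$, and in each layer at rate $\rho$, spread evenly over the grid.
- Mass at $*$ grows at rate $0.9\Lambda$.

All off-diagonal entries of $M$ are at least $\rho/N^2$.

Set $W_{gg}=1$ for $g<K$ and $W_{KK}=0$. For $g,j\ge1$ put $B_{g0}=1$ and $B_{gj}=-W_{gj}/\kappa$. Fix a piecewise polynomial $C^2$ function $\chi$ with rational coefficients and values in $[0,1]$, supported in $[1/6,5/6]$ and equal to $1$ on $[1/3,2/3]$. Put $\chi_g(\psi)=\chi(K\psi-g+1)$ for $0\le\psi<1$, extended periodically.

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. Define functions $\alpha_l,\beta_l$ on $\mathcal S$ for $1\le l\le K+2$. They vanish at $*$, and at $(i,\theta,\psi)$ they are
$$\alpha_1=\mathrm e(\theta),\qquad\alpha_2=\mathrm e(2\theta+\psi),\qquad\beta_l=\tfrac12\Lambda\,1_{i=0}\,\alpha_l\quad(l=1,2),$$
$$\alpha_{g+2}=1_{i=g}\,\mathrm e((g+2)\theta),\qquad\beta_{g+2}=B_{gi}\,\chi_g(\psi)\,\mathrm e((g+2)\theta)\quad(1\le g\le K).$$
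Thus $\alpha_l$ and $\beta_l$ have frequency $l$ in $\theta$. Also $\sum|\alpha_l|\le3$ and $\sum|\beta_l|\le2\Lambda$. On $\mathcal S_N$ put
$$d=1+\delta\operatorname{Re}\sum_l\alpha_l,\qquad w=1-\frac1{\pi\delta\omega}\operatorname{Im}\sum_l\frac{\beta_l}{l},$$
rounded to multiples of $N^{-2}$ with error at most $N^{-2}$, keeping $d_*=w_*=1$. Then $|d-1|\le4\delta$ and $|w-1|\le\delta$.

With products of vectors taken componentwise, the quadratic system is
$$\dot u=Mu+v\,du,\qquad v=R(1-w^Tu). \tag{4}$$

### 4.5. The control problem

Put
$$\widehat H=\operatorname{diag}(w)\big(I+R^{-1}\operatorname{diag}(d)^{-1}M\big)\operatorname{diag}(w)^{-1}.$$
This matrix is positive. To make the uniform vector represent a pulse, we replace each $s\in\mathcal S_N$ by $n_s$ copies. Take $n_{(0,0,0)}=100KR$, $n_{(g,0,0)}=R$ for $g\ge1$, and $n_s=1$ otherwise.

Let $n=\sum n_s$ and $Z=\sum n_sd_s$. If $i$ is a copy of $s$ and $j$ is a copy of $s'$, define
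$$q_{ij}=q_j=d_{s'}/Z,\qquad H_{ij}=\widehat H_{ss'}/n_s,\qquad e^{-c_{ij}}=H_{ij}/q_j.$$
Since $n=(101+o(1))KR$ is polynomial in $K$, these rational numbers can be computed in polynomial time.

### 4.6. Lemma

*(i) The problem satisfies Theorem 3.2 (a).*

*(ii) Define $u$ by letting $w_su_s$ be the sum of $z$ over the copies of $s$. Under (1), $u$ follows the vector field (4) multiplied by $1/(ZR\lambda)$, where $\lambda=w^Tu$. The difference between two copies of $s$ decays at rate $d_s/Z$. The vector $\mathbf 1/n$ corresponds to $u^0_s=n_s/(nw_s)$.*

*(iii) The copies of $(0,0,0)$ have total probability at least $0.98$. Any two of them, equal or not, satisfy $z_i^*=z_j^*$ and $e^{-c_{ij}}\ge1.005\lambda^*$.*

*Proof.* We have $nq_j=1+O(\delta)$. The column sums of $H$ are those of $\widehat H$, which are $1+O(\omega N/R)$. Also $\rho/(2RN^2)\le\widehat H_{ss'}\le2$, so $n^{-3}\le e^{-c_{ij}}\le3n$. This proves (i).

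Summing (1) over the copies of $s$ gives
$$w_s\dot u_s=\frac{d_s}{Z}\Big(\frac{(\widehat H(wu))_s}{\lambda}-w_su_s\Big)=\frac{w_s}{ZR\lambda}\big(Mu+R(1-\lambda)du\big)_s.$$
Copies of the same point have identical rows in $H$, and (ii) follows.

For (iii), note that the set has probability $100/101+o(1)$, while $\widehat H_{ss}$ and $\lambda^*$ are $1+o(1)$. ∎

## 5. Analysis of the quadratic system through averaging

Until Proposition 6.4, $t$ denotes the time of (4). An *$\epsilon$-solution* is a positive $C^1$ path on $[0,\infty)$ that satisfies the differential equation in (4) up to an error of $\ell^1$-norm at most $\epsilon$ at every time.

### 5.1. The averaged equation

For a function $\varphi$ on $\mathcal S$, let $\|\varphi\|$ be its $C^2$ norm. For a probability measure $Y$ on $\mathcal S$, let $x_*$ and $x_i$ be the masses of $*$ and of layer $i$. Let $\mathbb E_i$ denote conditional expectation in layer $i$.

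Embed $\mathbb T$ in the unit sphere of $\mathbb C^2=\mathbb R^4$ by
$$E(\theta,\psi)=\big(\mathrm e(\theta),\mathrm e(2\theta+\psi)\big)/\sqrt2.$$
This map is bi-Lipschitz. Put
$$m=\mathbb E_0E,\qquad r_i=1-m\cdot\mathbb E_iE.$$
The number $r_i$ measures the spread of layer $i$ around the pulse in layer $0$:
$$\mathbb E_i|E-m|^2\le2r_i. \tag{5}$$

Define a growth rate $G$, depending on $Y$ and $t$, by
$$G(*)=0.9\Lambda,\qquad G(i,\theta,\psi)=\Lambda x_0\,E(\theta,\psi)\cdot m+h_i(\theta),$$
where $h_0=0$ and
$$h_g(\theta)=\sum_{i=0}^KB_{gi}\,x_i\,\mathbb E_i\Big[\chi_g(\psi'+t/K^3)\cos\big(2\pi(g+2)(\theta-\theta')\big)\Big].$$
The expectation is over $(\theta',\psi')$. Note that $h_g=O(K)$, with Lipschitz constant $O(K^2)$.

Let $Y^\uparrow$ consist of a copy of the restriction of $Y$ to layer $0$ in each of the layers $1,\dots,K$. Let $\mu$ be the unit mass at $*$ plus Lebesgue measure on each layer. Put
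$$\Phi=\langle G,Y\rangle+K\kappa\sigma x_0+(K+2)\rho.$$
An *averaged path* is a family of probability measures $Y(t)$, $t\ge0$, with all $x_i>0$, such that for every $C^2$ function $\varphi$
$$\Big|\frac d{dt}\langle\varphi,Y\rangle-\big\langle\varphi,(G-\Phi)Y+\kappa\sigma Y^\uparrow+\rho\mu\big\rangle\Big|\le\eta\|\varphi\|. \tag{6}$$
By the quotient rule, for $\varphi$ on $\mathbb T$ we then have
$$\frac d{dt}\mathbb E_i\varphi=\operatorname{Cov}_i(\varphi,G)+\frac{\kappa\sigma x_0(\mathbb E_0\varphi-\mathbb E_i\varphi)+\rho(\int\varphi-\mathbb E_i\varphi)+O(\eta\|\varphi\|)}{x_i}. \tag{7}$$

### 5.2. Lemma (averaging)

*Let $u$ be an $\epsilon$-solution with $|v(0)|\le\delta^{-2}$, and let $y=u/\|u\|_1$. Then $|v(t)|\le\delta^{-2}$ for all $t$. Moreover, there is an averaged path $Y$ with*
$$|x_*(t)-y_*(t)|\le\eta\quad\text{for all }t,\qquad|\langle\varphi,Y(0)-y(0)\rangle|\le\eta\|\varphi\|\quad\text{for all }\varphi.$$
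*Every nonzero nonnegative exact solution of (4) satisfies the hypotheses after some time.*

*Proof.* Taylor's formula and the definition of $w$ give
$$w^TM=-\frac2\delta\operatorname{Re}\sum_l\beta_l+0.9\Lambda1_*+O(1). \tag{8}$$
Put $V=-w^TMu/w^T(du)$. Then $|V|\le5\Lambda/\delta$ and
$$\delta V=2\operatorname{Re}\sum_l\langle\beta_l,y\rangle+O(\delta\Lambda). \tag{9}$$
Along an exact solution,
$$\dot v=-R\,w^T(du)\,(v-V). \tag{10}$$
Hence $w^Tu$ stays bounded away from $0$ and $\infty$, and eventually $|v|\le\delta^{-2}$. The solution is positive for $t>0$, because $M$ has positive off-diagonal entries. This proves the last claim.

For an $\epsilon$-solution, (10) has an extra term $O(R\epsilon)$. While $|v|\le\delta^{-2}$ we have $w^T(du)\ge1/2$, so this bound on $v$ persists. Since $\|\dot y\|_1=O(\omega N)$, we have $\dot V=O(\Lambda\omega N/\delta)$. Therefore
$$|v-V|\le2\delta^{-2}e^{-Rt/2}+O\big(\Lambda\omega N/(\delta R)\big).$$
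In particular, the mean of $|v-V|$ over any interval of length $1/\omega$ is at most $1$.

Let $\tilde y(t)$ be the image of $y(t)$ under $(\theta,\psi)\mapsto(\theta-\omega t,\psi-t/K^3)$. Let a superscript $t$ on a function denote the substitution $\psi\mapsto\psi+t/K^3$. In $\frac d{dt}\langle\varphi,\tilde y\rangle$, the motion of the frame cancels the transport part of $M$ up to $O(\omega\|\varphi\|/N)$. The common growth rate $v$ cancels on normalization. We obtain
$$\frac d{dt}\langle\varphi,\tilde y\rangle=\Big\langle\varphi-\langle\varphi,\tilde y\rangle,\ \widetilde G\tilde y+\kappa\sigma\tilde y^\uparrow+\rho\mu\Big\rangle+O(\omega\|\varphi\|/N), \tag{11}$$
where
$$\widetilde G=0.9\Lambda1_*+\delta v\operatorname{Re}\sum_l\mathrm e(l\omega t)\alpha_l^t.$$
The error term also covers the rounding of $d$, the replacement of the grid measure by $\mu$, and $\epsilon$.

Define $Y(t)=\omega\int_t^{t+1/\omega}\tilde y(t')\,dt'$. The right side of (11) is $O(\|\varphi\|/\delta)$, so
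$$\langle\varphi,\tilde y(t')-Y(t)\rangle=O\big(\|\varphi\|/(\delta\omega)\big)\qquad(t\le t'\le t+1/\omega). \tag{12}$$
This gives the two approximation claims.

The derivative of $\langle\varphi,Y(t)\rangle$ is the mean of (11) over $t'\in[t,t+1/\omega]$. In this mean we first replace $\delta v$ by
$$2\operatorname{Re}\sum_l\mathrm e(l\omega t')\langle\beta_l^{t'},\tilde y(t')\rangle.$$
By (9) this costs $O(\delta\Lambda\|\varphi\|)$. Next we replace $\tilde y(t')$ by $Y(t)$ and the superscripts $t'$ by $t$. By (12) this costs $O(K^{10}\Lambda\|\varphi\|/(\delta\omega))$. Finally, for complex $a,b$ and $l,l'\ge1$,
$$\omega\int_t^{t+1/\omega}2\operatorname{Re}\big(\mathrm e(l\omega t')b\big)\operatorname{Re}\big(\mathrm e(l'\omega t')a\big)\,dt'=1_{l=l'}\operatorname{Re}(\bar ab).$$
So $\widetilde G$ is replaced by $0.9\Lambda1_*+\operatorname{Re}\sum_l\overline{\alpha_l^t}\langle\beta_l^t,Y\rangle$, which equals $G$. The total error is less than $\eta\|\varphi\|$, and (6) follows. ∎

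In the next three lemmas $Y$ is any averaged path. We say that it *collapses* if $x_*\ge1-\sqrt\rho$ for all large $t$.

### 5.3. Lemma (collapse)

*If $Y$ does not collapse, then $x_0>1/K$ at all times, and $r_0\le3/8$ at some time.*

*Proof.* Outside $*$ we have $G\le\Lambda x_0|m|+O(K)$. Whenever $x_0|m|\le0.8$ and $x_*\le1-\sqrt\rho$, (6) therefore gives
$$\dot x_*\ge\frac\Lambda{30}x_*(1-x_*)+\frac\rho2.$$
Suppose that $x_0|m|\le0.8$ on an interval of length $\sqrt K/\Lambda$. Then $x_*$ reaches $0.2$ in that interval, since this takes time $O(\log K/\Lambda)$. From then on $x_0\le0.8$ holds automatically, and $Y$ collapses. Hence a path that does not collapse has $|m|>0.8$ at some time, and then $r_0=1-|m|^2<3/8$.

We have $G\ge-\Lambda x_0-O(K)$ everywhere, and $G\le\Lambda x_0$ on layer $0$. So $\dot x_0\le O(\Lambda/K^2)$ while $x_0\le2/K$. If $x_0\le1/K$ at some time, then $x_0$ stays below $2/K$ for a time at least of order $K/\Lambda$. This forces collapse by the first part. ∎

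We call $Y$ *coherent* at times when $x_0\ge1/K$, $r_0\le2\nu_0$, and $r_g\le\nu_1$ for all $g\ge1$.

### 5.4. Lemma (coherence)

*Suppose $x_0\ge1/K$ on an interval $I$.*

*(i) If all $r_i\le\nu_0$ at the start of $I$, then $Y$ is coherent throughout $I$.*

*(ii) If $I$ is unbounded and $r_0\le3/8$ at some time in $I$, then $Y$ is coherent at all large times.*

*Proof.* We begin with layer $0$ and use the time $s=\int\Lambda x_0\,dt$. By (7),
$$\frac d{ds}\mathbb E_0\varphi=\mathbb E_0\big[\varphi\,(E\cdot m-|m|^2)\big]+\rho'\Big(\int\varphi-\mathbb E_0\varphi\Big)+O(\eta\|\varphi\|), \tag{13}$$
with $\rho/\Lambda\le\rho'\le\rho$. Thus $dm/ds=\Sigma m+O(\rho)$, where $\Sigma$ is the covariance matrix of $E$. Its trace is $r_0\le1$, so $m\cdot\Sigma m\ge|\Sigma m|^2$. This yields a form of Fisher's fundamental theorem of selection (see [11]):
$$\frac{dr_0}{ds}\le-2\Big|\frac{dm}{ds}\Big|^2+O(\rho). \tag{14}$$

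Suppose $\nu_0\le r_0\le3/8$ at time $s_0$, and put $S=\sqrt K/\nu_0$. We claim that $m$ moves by at least $\nu_0/24$ during $[s_0,s_0+S]$, provided this window lies in $I$.

Write $m(s_0)=(b_1,b_2)/\sqrt2$ with $b_j\in\mathbb C$. Then $1/2\le|b_j|\le1$, and
$$\max_{\mathbb T}E\cdot m-|m|^2=\tfrac12\sum_j|b_j|(1-|b_j|)\ge r_0/3.$$
Choose a bump function $0\le\varphi\le1$, supported where $E$ is within $\nu_0/12$ of its maximizing value, with $\int\varphi$ of order $\nu_0^2$ and $\|\varphi\|=O(\nu_0^{-2})$. While $|m-m(s_0)|\le\nu_0/24$, we have $E\cdot m-|m|^2\ge\nu_0/8$ on its support. So (13) gives
$$\frac d{ds}\mathbb E_0\varphi\ge\frac{\nu_0}9\mathbb E_0\varphi+\rho^2.$$
If this lasted for time $S$, we would get $\mathbb E_0\varphi\ge\rho^2(e^{\sqrt K/9}-1)>1$. This proves the claim.

By (14) and the Cauchy-Schwarz inequality,
$$r_0(s_0+S)\le r_0(s_0)-\frac{2(\nu_0/24)^2}{S}+O(\rho S)\le r_0(s_0)-\nu_0^4.$$
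Also by (14), $r_0$ rises by less than $\nu_0$ in any window of length at most $S$. So under (ii), $r_0$ eventually reaches $\nu_0$. In both cases, any later excursion above $\nu_0$ lasts less than $S$ and stays below $2\nu_0$.

Return to the time $t$, and assume $r_0\le2\nu_0$. Then
$$|\dot m|\le\Lambda(r_0+O(\rho))\le3\Lambda\nu_0. \tag{15}$$
For $g\ge1$, completing the square and using (5),
$$-\operatorname{Cov}_g(E\cdot m,G)=-\Lambda x_0\operatorname{Var}_g(E\cdot m)-\operatorname{Cov}_g(E\cdot m,h_g)\le\frac{\operatorname{Var}_gh_g}{4\Lambda x_0}\le O(K^5/\Lambda)\,r_g.$$
Hence (7) gives
$$\dot r_g\le O(K^5/\Lambda)\,r_g+\frac{\kappa\sigma x_0(r_0-r_g)+2\rho}{x_g}+3\Lambda\nu_0.$$
If $r_g\ge\nu_1$, the numerator is negative. Since $x_g\le1$, we then get $\dot r_g\le-\kappa\sigma r_g/(2K)$. Both statements follow. ∎

### 5.5. Lemma (a coherent path runs the program)

*Suppose $Y$ is coherent on an interval, and put $p_g=x_g/(\kappa x_0)$. The interval is divided into successive rounds of length $(1+o(1))K^3$, possibly with incomplete rounds at its ends, such that:*

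*(i) every complete round is an accurate round of the program;*

*(ii) no complete round has $a_K\ge1/2$;*

*(iii) a complete round with $a_K\le-1/2$ ends with $p_K\le\iota$;*

*(iv) during a round, $p_g$ never exceeds the larger of $1$ and its initial value by more than $\iota$. For $g=K$ this assumes that $a_K\le-1/2$ when it is evaluated.*

*Proof.* Let $(\theta_c,\psi_c)$ maximize $E\cdot m$ over $\mathbb T$, and put $\Psi=\psi_c+t/K^3$. By (15), $\dot\Psi=(1+o(1))K^{-3}$. A round is one revolution of $\Psi$. Its *slot* $g$ is the part where $\Psi\in[(g-1)/K,g/K]$ modulo $1$.

By (5), the mass in each layer is at mean distance $O(\sqrt{\nu_1})$ from $(\theta_c,\psi_c)$. Therefore
$$\mathbb E_gG-\mathbb E_0G=\chi_g(\Psi)\sum_iB_{gi}x_i+O(\Lambda\sqrt{\nu_1}).$$
Since $x_0\ge1/K$, we have $p_g\le100K^2$. As in the usual passage from replicator to Lotka-Volterra equations [11], (6) now gives
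$$\dot p_g=x_0\,\chi_g(\Psi)\,p_g\Big(1-\sum_{j=1}^KW_{gj}p_j\Big)+\sigma_g(t),\qquad\sigma/2\le\sigma_g\le2\sigma. \tag{16}$$
Outside its own slot, a variable thus changes by at most $3\sigma K^3=o(1)$ per round.

Let $a_g$ be evaluated at the start of slot $g$. For $g<K$, the bracket in (16) equals $a_g-p_g+o(1)$ during the slot. Hence
$$\dot p_g\le-\frac{\iota\chi_g}{4K}p_g+2\sigma\quad\text{if }p_g\ge(a_g)_++\iota/2,$$
$$\dot p_g\ge\frac{\iota\chi_g}{4K}p_g+\frac\sigma2\quad\text{if }p_g\le a_g-\iota/2.$$
We have $\chi_g=1$ for a time at least $K^2/4$, and $e^{\iota K/16}$ exceeds every fixed power of $K$. So $p_g$ comes within $\iota/2$ of $(a_g)_+$ during the slot, and stays within $\iota$ of it for the rest of the round. Since $a_g\le1$, this proves (i), and (iv) for $g<K$.

In slot $K$ the bracket equals $a_K+o(1)$. If $a_K\ge1/2$, then $\dot p_K\ge\chi_Kp_K/(4K)+\sigma/2$, and $p_K$ would exceed $100K^2$. If $a_K\le-1/2$, then $\dot p_K\le-\chi_Kp_K/(4K)+2\sigma$. This proves the remaining claims. ∎

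## 6. Theoretical analysis of KL-learning on the constructed problem

Let $u^*$ be the equilibrium of (4) that corresponds to $z^*$. It is the only nonzero nonnegative equilibrium. For $u_*>0$, let $\zeta$ be the vector of ratios $u_s/u_*$ with $s\ne*$. We use $(\zeta,v)$ as coordinates and put
$$\mathcal U=\{\zeta\ge0,\ \|\zeta\|_1\le1/\Lambda,\ |v|\le7/\delta\}.$$

### 6.1. Proposition (local stability)

*The point $u^*$ lies in the interior of $\mathcal U$. It is exponentially stable and attracts all of $\mathcal U$. Its component at $*$ is $1-o(1)$.*

*Proof.* Let $M'$ be $M$ with the row and column of $*$ removed. Its off-diagonal entries are positive and its column sums are at most $1$. Let $b$ be the removed column without its diagonal entry, so that $\|b\|_1=(K+1)\rho$. Then
$$\dot\zeta=\Big(M'+v\operatorname{diag}(d-1)-(0.9\Lambda+\rho+\rho\|\zeta\|_1)I\Big)\zeta+b. \tag{17}$$
On $\mathcal U$ we have $|v(d-1)|\le28$, so the matrix in (17) has column sums at most $-0.8\Lambda$.

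On $\{\|\zeta\|_1\le1/\Lambda\}$, (8) shows that $|V|\le6/\delta$ and that $V$ is Lipschitz in $\zeta$ with constant $6\Lambda/\delta$. By (10) and (17), the vector field points strictly into $\mathcal U$. This compact convex set therefore has an equilibrium in its interior, which must be $u^*$. The last claim follows from $w^Tu^*=1+o(1)$.

With derivatives taken from the right, solutions in $\mathcal U$ satisfy
$$\frac d{dt}\|\zeta-\zeta^*\|_1\le-\frac\Lambda2\|\zeta-\zeta^*\|_1+\frac{4\delta}\Lambda|v-v^*|,$$
$$\frac d{dt}|v-v^*|\le-R\,w^T(du)\Big(|v-v^*|-\frac{6\Lambda}\delta\|\zeta-\zeta^*\|_1\Big).$$
Hence $\mathcal V=\max\{\|\zeta-\zeta^*\|_1,\ \delta|v-v^*|/(12\Lambda)\}$ satisfies $\dot{\mathcal V}\le-\mathcal V$. ∎

### 6.2. Proposition (global convergence)

*If $F$ is terminating, every nonzero nonnegative solution of (4) converges to $u^*$.*

*Proof.* After a shift of time, Lemma 5.2 provides an averaged path $Y$. Suppose it does not collapse. By Lemmas 5.3 and 5.4 it is eventually coherent. By Lemma 5.5 it then performs infinitely many consecutive accurate rounds, all with $a_K<1/2$.

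By Lemma 4.3 (i), at the start of each of these rounds the registers encode a word that is not final. By Lemma 4.3 (ii), these words form an orbit of $F$. This is impossible, since $F$ is terminating.

So $Y$ collapses, and $\|\zeta\|_1\le1/\Lambda$ for all large $t$. Then $|V|\le6/\delta$, and by (10) the solution enters $\mathcal U$. Now apply Proposition 6.1. ∎

### 6.3. Proposition (persistence of the pulse)

*Every $\epsilon$-solution with $\|u(0)-u^0\|_1\le\epsilon$ satisfies $w^Tu=1+o(1)$ at all times, and $u_*(t)\le0.02$ for $t\le J$.*

*Proof.* Since $|v(0)|\le2R\epsilon$, Lemma 5.2 applies and gives the first claim. In each layer, all but a fraction $O(N^2/R)$ of the initial mass is at the origin. So at time $0$ the averaged path satisfies
$$r_i\le\nu_0,\qquad x_*=o(1),\qquad p_g=1+o(1),\qquad\Psi=o(1/K).$$
The registers are sharp and encode $(1,\dots,1)$. All $\chi_g$ vanish near $\Psi(0)$, so we may regard time $0$ as the start of a round.

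Consider the maximal initial interval, within the first $J$ rounds, on which $x_*\le0.01$ and all $p_g\le2$. There
$$x_0=\frac{1-x_*}{1+\kappa\sum_gp_g}\ge0.97,$$
so $Y$ is coherent by Lemma 5.4 (i). By Lemmas 4.3 and 5.5 and induction, the registers follow the orbit of $(1,\dots,1)$, every evaluation of $a_K$ gives $a_K\le-1/2$, and all $p_g$ stay below $1.1$.

Coherence also gives
$$\Phi\ge(1-x_*)\big(\Lambda x_0(1-\nu_1)-O(K)\big)\ge0.95\Lambda.$$
Hence $\dot x_*\le-0.05\Lambda x_*+2\rho$, and $x_*$ remains $o(1)$.

Neither bound defining the interval is reached, so the interval contains $J$ complete rounds, each longer than one unit of time. Finally $u_*=y_*\|u\|_1\le0.02$. ∎

Along such paths $ZR\lambda\ge1$. So the conclusion also holds up to time $J$ of the ODE (1).

### 6.4. Proposition (the stochastic algorithm)

*The iterates of KL-learning satisfy Theorem 3.2 (c) and (e).*

*Proof.* By the induction of [5, Lemma 5.3], the iterates stay in the compact convex set
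$$\mathcal K=\{0\le z_i\le3n,\ \|z\|_1\ge\lambda_{\min}\}.$$
Let $\Gamma(z,i,j)$ be the vector with entry $e^{-c_{ij}}z_j/\|z\|_1-z_i$ at $i$ and zeros elsewhere. Its mean under $q_iq_j$ is $f(z)$. On $\mathcal K$ it is bounded and Lipschitz in $\ell^1$, with a constant $L=n^{O(1)}$. The projection only shortens a step, so $\|z_k-z_{k-1}\|_1\le L\gamma_k$. Furthermore
$$\mathbf 1^Tf(z)\ge\Big(\frac{2\lambda_{\min}}\lambda-1\Big)\sum_jq_jz_j, \tag{18}$$
and $\mathcal K$ is invariant under (1).

Put $\xi_k=\Gamma(z_{k-1},X_{k-1},X_k)-f(z_{k-1})$. For $k\ge2$, define $\xi_k'$ in the same way with $z_{k-2}$ in place of $z_{k-1}$. Then $\|\xi_k-\xi_k'\|_1\le2L^2\gamma_{k-1}$. The states are independent, so $\xi_k'$ has mean zero given $X_0,\dots,X_{k-2}$. The sums of $\gamma_k\xi_k'$ over even $k$ and over odd $k$ are therefore martingales.

*Part (c).* If $\sum\gamma_k^2<\infty$, it follows that $\sum\gamma_k\xi_k$ converges almost surely. By (18), the drift of $\lambda_k$ is bounded below by a positive constant while $\lambda_k\le\frac32\lambda_{\min}$. The projection can only increase $\lambda_k$. Hence $\liminf\lambda_k\ge\frac32\lambda_{\min}$, and the projection acts only finitely often.

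We now use the theorem of Kushner and Clark [12, Theorem 2.3.1]. Suppose that $z_k=z_{k-1}+\gamma_k(f(z_{k-1})+\xi_k)$ with $f$ smooth, $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\sum\gamma_k\xi_k$ convergent. If the sequence stays in a compact subset of the basin of an asymptotically stable equilibrium, then it converges to that equilibrium. By Propositions 6.1 and 6.2, this applies to $\mathcal K$ and $z^*$.

*Part (e).* Let $\tau$ be a fixed negative power of $n$, specified below, and choose $C$ large in terms of it. We may assume $\gamma_1\le n^{-C}$, since otherwise the bound is trivial.

Fix $k\le k_1$, and consider all $k'\le k_1$ with $\sum_{j=k}^{k'}\gamma_j\le1$. For these, $\sum_{j=k}^{k'}\gamma_j^2\le\gamma_k$. In the sum $\sum_{j=k}^{k'}\gamma_j\xi_j$, the first term and the differences $\xi_j-\xi_j'$ contribute at most $4L^2\gamma_k\le\tau/2$. Apply the maximal Azuma-Hoeffding inequality to each coordinate of the two martingales. This gives
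$$\mathbb P\Big(\max_{k'}\Big\|\sum_{j=k}^{k'}\gamma_j\xi_j\Big\|_1>\tau\Big)\le4n\exp\Big(-\frac{\tau^2}{128n^2L^2\gamma_k}\Big)\le4n\exp(-n^{-C}/\gamma_k).$$
Assume that none of these events occurs.

Stop the algorithm at $k_1$, or earlier if $\lambda_k$ falls below $3/4$. No projection has acted by then, because $\lambda_{\min}\le\lambda^*/2<0.6$. Interpolate the iterates linearly at the times $\sum_{j\le k}\gamma_j$, and continue after the stopping time by solving (1). Call the resulting path $\bar z$. With $h=\sqrt\tau$,
$$\Big\|\bar z(t+h)-\bar z(t)-\int_t^{t+h}f(\bar z)\Big\|_1\le2\tau\qquad(t\ge0).$$
The positive $C^1$ path $\hat z(t)=h^{-1}\int_t^{t+h}\bar z$ therefore satisfies
$$\|\hat z-\bar z\|_1\le L\sqrt\tau,\qquad\Big\|\frac{d\hat z}{dt}-f(\hat z)\Big\|_1\le(2+L^2)\sqrt\tau.$$
The changes of variables and of time in Lemma 4.6 multiply these errors by at most $n^{O(1)}$, and $1/\epsilon=n^{O(1)}$. So we can choose $\tau$ such that $\hat z$ becomes an $\epsilon$-solution starting within $\epsilon$ of $u^0$.

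Proposition 6.3 now gives $\lambda_k=1+o(1)$ up to the stopping time, so the algorithm was not stopped early. It also gives $z_k(*)\le0.1$ for all $k\le k_1$. ∎

## 7. Discussion

Uniform visit frequencies and equal column sums each imply global convergence of (1) for positive $H$. If both conditions are relaxed by a factor $1+n^{-1/C}$, deciding convergence becomes PSPACE-hard, even when local stability is given. Sufficient conditions may still be useful. But unless P = PSPACE, any condition that can be checked in polynomial time will miss some convergent problems in this class.

The control problems themselves are easy, and their Markov chains mix in one step. By Observation 2.2, the ODE would converge in polynomial time with the same visit frequencies if $\lambda^*$ were known. The difficulty thus comes from estimating $\lambda^*$ by $\|z\|_1$, which is the step that distinguishes KL-learning from Z-learning.

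The results are asymptotic and concern the worst case, and the exponents in (3) are very large. They do not conflict with the experiment in [5]. Our lower bound covers constant gains and small nonincreasing gains, but not schedules that start large and then decrease, which may destroy the pulse. We have used transition dependent costs, and we do not know whether hardness persists for reversible chains with state costs. We also do not know whether global convergence of (1) is decidable.
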